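# No Finite Set of Information Inequalities Approximates Hierarchical Coded Caching at Zero Server Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-layer caching network, a server with $N$ files feeds mirrors with cache size $M_1$, and each mirror serves $K$ users with cache size $M_2$. We study the optimal mirror-to-user rate $R_2^*$ when the server rate is zero and $M_1+M_2=N$, the least memory for which this is possible. We prove $R_2^*\ge\rho M_1$ for arbitrary codes, where $\rho=1-(1-1/N)^K$. A coded placement attains this bound for $M_1\le1/\rho$.

Our main result is that no finite list of linear information inequalities recovers $R_2^*$ within a constant factor. Let $K\ge N$, $v\ge3$ and $v^3\le M_2<N$. Then all linear information inequalities in $v$ variables, known or unknown, applied to arbitrary groups of files, caches and messages, together underestimate $R_2^*$ by a factor of at least $\frac1{23}\sqrt{M_2/v}$. This order is exact if also $M_2\ge N/2$. For example, at $K\ge N$ and $M_1=M_2=N/2$, the optimal rate is $\Theta(N)$, while the best bound provable from Shannon's inequalities and any fixed finite list of others is $\Theta(\sqrt N)$. The gap persists at very small positive server rates.

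## I. Introduction and Background

Coded caching, introduced by Maddah-Ali and Niesen [1], uses the caches of the users to make one transmission serve several different requests. For a single layer of caches, Shannon's basic inequalities determine the optimal rate within a factor of about two [2]. The same inequalities underlie computer-aided converses [3].

Karamchandani, Niesen, Maddah-Ali and Diggavi [4] added a layer of cache-equipped mirrors between the server and the users. They determined the rate region up to a multiplicative and an additive constant. The additive constant hides what happens when the server is relieved of almost all its traffic. They conjectured that the two layers are in tension there.

This work starts from the paper of Pandey, Rajput and Rajan [5]. That paper studies coded placement in the hierarchical network, mainly with at least as many users as files, and ends by asking for better schemes for one mirror and many users. We answer this question at zero server rate and minimum memory, exactly for small mirror caches and within a factor $e/(e-1)$ otherwise. We then show that, unlike in a single layer, even the order of the answer is out of reach of any finite list of information inequalities.

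### A. System model

The server holds independent files $W_1,\dots,W_N$, each uniform on $F$ bits. We describe one mirror with $K$ users. Note 1 covers several mirrors.

(a) *Placement phase:* The mirror stores a function $\Lambda$ of the files, of size $M_1F$ bits. User $k$ stores a function $Z_k$ of the files, of size $M_2F$ bits.

(b) *Delivery phase:* For a demand vector $d\in[N]^K$, the server sends the mirror a function $X_d$ of the files, of size $R_1F$ bits. The mirror broadcasts a function $Y_d$ of $(\Lambda,X_d)$, of size $R_2F$ bits. User $k$ decodes $W_{d_k}$ from $(Y_d,Z_k)$.

All functions may be nonlinear. A tuple $(M_1,M_2,R_1,R_2)$ is *achievable* if, for every $\varepsilon>0$, some code with $F\ge1/\varepsilon$ exceeds these sizes by at most $\varepsilon F$ bits and has error probability at most $\varepsilon$ for every demand. Let $R_2^*$ be the infimum of the achievable $R_2$ with $R_1=0$. This requires $M_1+M_2\ge N$, because the mirror and one user must together know every file.

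Let $\mathcal G$ be the set of all the symbols $W_n,\Lambda,Z_k,X_d,Y_d$. Divide the joint entropies of a code by $F$, and take a convergent subsequence as $\varepsilon\to0$. By Fano's inequality, the limit is a function $h$ on the subsets of $\mathcal G$ that satisfies

$$
\begin{aligned}
&h(W_S)=|S|\quad(S\subseteq[N]),\qquad h(\mathcal G)=N,\\
&h(\Lambda)\le M_1,\quad h(Z_k)\le M_2,\quad h(X_d)\le R_1,\quad h(Y_d)\le R_2,\\
&h(Y_d\mid\Lambda,X_d)=0,\qquad h(W_{d_k}\mid Y_d,Z_k)=0.
\end{aligned}\tag{1}
$$

An *information inequality in $v$ variables* is an inequality $\sum_{I\subseteq[v]}c_IH(\xi_I)\ge0$ that holds for all finitely valued random variables $\xi_1,\dots,\xi_v$. We call $h$ *$v$-valid* if

$$\sum_{I\subseteq[v]}c_I\,h\Big(\bigcup_{i\in I}G_i\Big)\ge0$$

for every such inequality and all subsets $G_1,\dots,G_v\subseteq\mathcal G$. The subsets may have any size.

Let $R_2^{(v)}$ be the infimum of the $R_2$ for which some $v$-valid function satisfies (1) with $R_1=0$. This is the best converse obtainable by applying inequalities in $v$ variables any number of times, and $R_2^{(v)}\le R_2^*$. All information inequalities in three variables follow from Shannon's inequalities [6]. Hence $R_2^{(3)}$ is the usual linear programming bound.

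**Note 1.** Neither $R_2^*$ nor $R_2^{(v)}$ changes if there are $K_1$ mirrors with $K_2=K$ users each. In one direction, duplicate the code or set function at every mirror. In the other, keep one mirror and fix the demands at the rest. Thus all our results hold for every $K_1$.

### B. Prior Work

We refer to [4] as KNMD. Its Example 2 considers one mirror with $M_1=M_2=N/2$. The rate pairs $(0,K/2)$ and approximately $(1/2,1)$ are achievable there, and the authors conjecture that $(0,1)$ is not.

Liu, Zhang and Xie [7] (LZX) studied this tension for one mirror with two users and obtained optimal average rates. Kong, Wu and Cheng [8] found the optimal $R_1$ under uncoded placement at certain memory points. The schemes of [5] (PRR) adapt the coded placement of Chen, Fan and Letaief [9] (CFL). Further coded placements for large caches appear in [10].

Zhang and Yeung [11] found the first unconditional non-Shannon inequality. Such inequalities are needed for exact capacities in network coding [12] and index coding [13]. Chan and Grant [14], building on Matúš [15], constructed networks whose exact rate regions are not given by any finite list of inequalities. For secret sharing, Martín, Padró and Yang [16], following Beimel and Orlov [17], showed that inequalities in a bounded number of variables give only polynomial lower bounds. We take from [16] the idea of grading converses by the number of variables.

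### C. Our Contributions

The following statements concern $R_1=0$ and $M_1+M_2=N$.

- We give a converse for arbitrary codes and a coded placement that meets it for $M_1\le1/\rho$ (Theorem 1). The converse implies the KNMD conjecture for $N,K\ge3$.
- We prove $R_2^{(v)}\le14M_1\sqrt{v/M_2}$ for $v\ge3$ and $M_2\ge v^3$, however many users there are (Theorem 2). For $K\ge N$, the true rate is at least $0.63M_1$.
- We prove a lower bound on $R_2^{(v)}$ that matches Theorem 2 within a constant factor when $K\ge N$ and $M_2\ge N/2$ (Theorem 3).

Corollary 2 extends the gap to a thin region with $R_1>0$ and $M_1+M_2>N$.

### D. Organization

Section II gives the scheme and states its optimality. Section III states the limits of converse bounds. Section IV compares the results with earlier work, and Section V concludes. The remaining proofs are in Appendix A.

### E. Notations

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. A set used as a subscript, as in $W_S$, denotes a tuple of variables, a union of sets or a sum of subspaces, as appropriate. Angle brackets denote linear span. Conditional entropy and mutual information for a set function $h$ are defined by the usual formulas. Throughout,

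$$\rho=1-(1-1/N)^K\ \ge\ (1-1/e)\min\{K,N\}/N.$$

## II. Proposed Coded Caching Scheme and Its Optimality

As in the CFL scheme, we store sums of subfiles of different files. Each sum is labelled by a vector $a\in[N]^K$, whose $k$th entry specifies the term that user $k$ lacks.

### A. Placement phase

Split $W_n$ into equal subfiles $W_{n,a}$, one for each $a\in[N]^K$ that has $n$ among its entries. There are $N^K-(N-1)^K=\rho N^K$ subfiles per file. The mirror stores

$$\Lambda_a=\bigoplus_{n\in\{a_1,\dots,a_K\}}W_{n,a}\qquad\text{for all }a\in[N]^K.$$

User $k$ stores all subfiles except $W_{a_k,a}$, $a\in[N]^K$. Therefore $M_1=1/\rho$ and $M_2=N-1/\rho$.

### B. Delivery phase

The server is silent. For a demand $d$, the mirror sends $\Lambda_a$ whenever $a_k=d_k$ for at least one $k$.

### C. Proof of correctness

User $k$ lacks $W_{d_k,a}$ only if $a_k=d_k$. In that case it receives $\Lambda_a$, and it has stored every other term of this sum.

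### D. Rate and memory sharing

The mirror sends $N^K-(N-1)^K$ sums for every demand, so $R_2=1$. Memory sharing with the scheme in which the users store everything gives $R_2=\rho M_1$ for $0\le M_1\le1/\rho$.

For comparison, there is a simple uncoded scheme for every $M_1$. The mirror stores a fraction $M_1/N$ of each file, the users store the rest, and the mirror sends its part of each requested file. The worst-case rate is $\min\{K,N\}M_1/N$. A uniform demand contains $\rho N$ distinct files on average, so the average rate is $\rho M_1$.

**Theorem 1.** *For all $N,K$ and $M_1+M_2=N$,*

$$\rho M_1\le R_2^*\le\frac{\min\{K,N\}}{N}M_1,$$

*and $R_2^*=\rho M_1$ if $M_1\le1/\rho$. If the mirror rate is instead averaged over a uniform demand vector, its optimum at $R_1=0$ is $\rho M_1$ for every $M_1\in[0,N]$.*

The converse is proved in Appendix A.

**Example 1.** Let $N=K=2$, with files $A=(A_{11},A_{12},A_{21})$ and $B=(B_{12},B_{21},B_{22})$. The caches are

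$$\Lambda=\{A_{11},\,A_{12}\oplus B_{12},\,A_{21}\oplus B_{21},\,B_{22}\},\quad Z_1=\{A_{21},B_{12}\},\quad Z_2=\{A_{12},B_{21}\}.$$

For the demand $(1,2)$, the mirror sends $A_{11}$, $A_{12}\oplus B_{12}$ and $B_{22}$. The optimal rate at $(M_1,M_2)=(4/3,2/3)$ is thus $1$, while the uncoded scheme needs $4/3$.

## III. Limits of Converse Bounds

### A. Main results

**Theorem 2.** *Let $v\ge3$, $M_1+M_2=N$ and $M_2\ge v^3$. For every $K$,*

$$R_2^{(v)}\le14M_1\sqrt{v/M_2}.$$

**Theorem 3.** *Let $v\ge3$ and $M_1+M_2=N$. For every $K$,*

$$R_2^{(v)}\ge\frac{M_1}{12N}\min\{K,N,\sqrt{vN}\}.$$

Both theorems are proved in Appendix A. Together with Theorem 1, they give the following.

**Corollary 1.** *Let $K\ge N$, $v\ge3$, $M_1+M_2=N$ and $v^3\le M_2<N$. Then*

$$\frac{R_2^*}{R_2^{(v)}}\ge\frac1{23}\sqrt{\frac{M_2}{v}}.$$

*If also $M_2\ge N/2$, then*

$$\frac{M_1}{12}\sqrt{\frac vN}\le R_2^{(v)}\le20M_1\sqrt{\frac vN},\qquad\text{whereas}\qquad\Big(1-\frac1e\Big)M_1\le R_2^*\le M_1.$$

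A finite list of inequalities has a bounded number of variables. Hence no finite list determines $R_2^*$ within a factor independent of $N$.

The gap also occurs on a set of parameters with nonempty interior, as the next statement shows. Its proof is in Appendix A.

**Corollary 2.** *Let $K\ge N$, $v\ge3$, $v^3\le M_2<N$ and $M_1+M_2\ge N$. Suppose that*

$$M_1+M_2-N+3NR_1\le\frac{N-M_2}{2N^2}.$$

*Then every achievable $R_2$ is at least $(N-M_2)/4$, but some $v$-valid function satisfies (1) with $R_2=14(N-M_2)\sqrt{v/M_2}$.*

**Note 2.** The function constructed for Theorem 2 also satisfies every linear rank inequality in $v$ variables. The same barrier therefore applies to converses for linear codes that use such inequalities. The function is invariant under permutations of files and of users, so the symmetry constraints of [3] do not remove it.

### B. Idea of the proof

At minimum memory, the mirror's cache is independent of each user's cache. Two messages that serve the same request of a user must then share information. Theorem 1 adds up this shared information over all users.

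To prove Theorem 2, we hide it. Think of the mirror's cache as a polynomial of degree $t\approx\sqrt{2N}$ in two variables. Think of a request as a point, and of a message as the restriction of the polynomial to a line through that point. Each message has only $t+1$ symbols. Any $j\le t$ distinct lines have joint rank $\binom{t+2}2-\binom{t-j+2}2$, whether or not they pass through a common point. The ranks of the messages therefore do not show which of them serve the same request.

One line cannot serve all users. However, we can arrange that a single inequality involves only a bounded number of users in an essential way, and a curve of low degree can serve those. Different inequalities are satisfied by different configurations, all of which give the same ranks.

The smallest instance of this idea already separates the two bounds.

**Example 2.** Let $N=K=3$ and $M_1=M_2=3/2$. Theorem 1 gives $R_2^*\ge19/18$, so the KNMD conjecture holds here. We show that Shannon's inequalities cannot prove it.

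For $G\subseteq\mathcal G$, let $S=\{n:W_n\in G\}$, $D=\{d:Y_d\in G\}$ and $D_k=\{d_k:d\in D\}$. Put $y=3$ if $\Lambda\in G$, and $y=\min\{3,2|D|\}$ otherwise. Define $h=3-\kappa/2$, where

$$
\kappa(G)=\begin{cases}
(6-2|S|-y)^+&\text{if $G$ has no user cache},\\
(3-y-|S\setminus D_k|)^+&\text{if its only user cache is }Z_k,\\
0&\text{otherwise}.
\end{cases}
$$

This function satisfies (1) with $(R_1,R_2)=(0,1)$.

With no user cache, $6-\kappa=\min\{6,2|S|+y\}$ is monotone and submodular. With $Z_k$ alone, $3-\kappa$ is a rank function in a projective plane. The files are three noncollinear points, $\Lambda$ is the plane, and the $Y_d$ are distinct lines, with $Y_d$ containing only the file point $d_k$.

Now let $G$ have no user cache. Checking $y=0,2,3$ gives $2\kappa(G\cup\{Z_k\})\le\kappa(G)$. Adding a file, a message or $\Lambda$ lowers the expression inside the first bracket at least as much as the one inside the second. It therefore lowers $\kappa(G)$ at least as much as $\kappa(G\cup\{Z_k\})$. The remaining cases of submodularity reduce to monotonicity. Hence $h$ satisfies Shannon's inequalities, and $R_2^{(3)}\le1$.

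## IV. Comparison with the State-of-the-Art

### A. Comparison with the KNMD bounds

At $M_1=M_2=N/2$, Theorem 1 gives $R_2^*\ge\rho N/2\ge19/18$ whenever $N,K\ge3$. If $\min\{N,K\}\le2$, the uncoded scheme achieves $(0,1)$. The KNMD conjecture therefore holds exactly when $N,K\ge3$.

Our results are consistent with the approximation in [4], whose additive constant does not distinguish $R_1=0$ from $R_1=1/2$. Table I shows what that constant hides.

**Table I.** Mirror rate for $K=N$ and $M_1=M_2=N/2$.

| Quantity | Value |
|---|---|
| KNMD scheme at $R_1\approx1/2$ | about $1$ |
| Best Shannon-type converse at $R_1=0$ | $\Theta(\sqrt N)$ |
| Best $v$-variable converse at $R_1=0$, for $3\le v\le(N/2)^{1/3}$ | $\Theta(\sqrt{vN})$ |
| Optimal rate at $R_1=0$ | between $0.316N$ and $0.5N$ |

### B. Comparison with the LZX and PRR schemes

For $K=2$, the average rate in Theorem 1 is $(2N-1)M_1/N^2$. This agrees with the LZX rate quoted in [5, Sec. V]. On the line $M_1+M_2=N$, Theorem 1 extends it to any number of users.

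For $K\ge2$, the single-mirror PRR scheme has $R_1=0$ only when $M_2=0$. Our scheme covers the opposite end of the line and is optimal there. For $K=N\to\infty$, it improves on the uncoded scheme by a factor tending to $e/(e-1)$.

### C. Comparison with known limits of information inequalities

The results of [12]–[14] concern exact capacities of specially built networks. For single-layer caching, [3] and [18] use rank inequalities to sharpen bounds for linear codes in a small system. The result of [16] limits what can be proved, but does not show that the truth lies beyond that limit. Corollary 1 gives both the limit and the true rate, with an unbounded ratio, in a standard network model.

## V. Conclusion

At zero server rate and minimum memory, we determined the worst-case mirror rate within a factor $e/(e-1)$, and exactly for $M_1\le1/\rho$. With at least as many users as files, no finite list of linear information inequalities determines its order.

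The exact worst-case rate for $M_1>1/\rho$ remains open. We also do not know the full range of positive $R_1$ over which the gap persists. Finally, at $K\ge N$ and $M_1=M_2=N/2$, the number of variables needed for a constant-factor converse is at least of order $N^{1/3}$ and at most $N$. It would be interesting to determine it.

## Appendix A

### A. Proof of Theorem 1

Achievability was shown in Section II. For the converse, we bound the average of $H(Y_d)$ over a uniform $d$, which covers both rate criteria. The proof combines conditionally independent copies, as in [11], with the averaging over demands that is familiar from single-layer converses.

Entropies are divided by $F$ and computed for fixed $d$. The symbol $\mathbb E$ averages over $d$. The terms $o(1)$ vanish as $\varepsilon\to0$ with $N,K$ fixed.

Let $\Omega=(\Lambda,(X_d)_{d\in[N]^K})$. Every $Y_d$ is a function of $\Omega$. Since $R_1=0$, we have $H(\Omega)\le M_1+o(1)$. Fano's inequality gives $H(\Omega,Z_k)=N+o(1)$. As $H(Z_k)\le N-M_1+o(1)$, it follows that

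$$H(\Omega)=M_1+o(1),\qquad I(\Omega;Z_k)=o(1).$$

Draw libraries $W^{(1)},\dots,W^{(K)}$ independently from the conditional distribution of the library given $\Omega$. Each of them determines $\Omega$. Let $Z_k'$ be the cache of user $k$ computed from $W^{(k)}$, and put $Z'=(Z_1',\dots,Z_K')$ and $Q_k=W^{(k)}_{d_k}$. Each pair $(W^{(k)},\Omega)$ has the original distribution, so

$$H(Q_k\mid Y_d,Z_k')=o(1).\tag{2}$$

Conditional independence gives $I(\Omega;Z')\le\sum_kI(\Omega;Z_k')=o(1)$.

Define $g_k=\mathbb E\,H(\Omega\mid Z',Q_{[k]})$, so that $g_0=M_1+o(1)$. By (2), and because $d_k$ is uniform and independent of $d_1,\dots,d_{k-1}$,

$$
\begin{aligned}
g_{k-1}-g_k&=\mathbb E\,H(Q_k\mid Z',Q_{[k-1]})+o(1)\\
&\ge\frac1N\,\mathbb E\,H(W^{(k)}\mid Z',Q_{[k-1]})+o(1)\ \ge\ \frac{g_{k-1}}N+o(1).
\end{aligned}
$$

Thus $g_K\le(1-1/N)^KM_1+o(1)$. Using (2) again,

$$\mathbb E\,H(Y_d)\ge\mathbb E\,H(Q_{[K]}\mid Z')+o(1)\ge g_0-g_K+o(1)\ge\rho M_1+o(1).\qquad\blacksquare$$

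### B. Proof of Theorem 2

We work over fields of rational functions in finitely many indeterminates over a fixed finite prime field. Two standard facts are used.

- Substituting values for indeterminates cannot increase the rank of a matrix, provided that no denominator vanishes.
- Finitely many matrices can be specialized to a large finite field with all their ranks preserved. It suffices to keep the denominators, and one largest nonzero minor of each matrix, nonzero.

Let $\mathcal P_i$ be the space of polynomials in two variables of degree at most $i$. Its dimension is $p(i)=\binom{i+2}2$. The first lemma restricts polynomials to curves through prescribed points, a device known from the local decoding of Reed–Muller codes [19].

**Lemma 1.** *Let $\mu,q,t$ be positive integers with $t\ge\mu q$. Let $E$ be a set with $|E|\le p(t-\mu q)$, and let $(E_d)_{d\in\mathcal D}$ be a finite family of subsets with $|E_d|<p(\mu)-1$. There is a finite-dimensional space $\mathcal U$ with independent vectors $\epsilon_x$, $x\in E$, and subspaces $\mathcal Y_d$ such that, whenever $D\subseteq\mathcal D$ and $|D|=j\le q$,*

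$$\dim\mathcal Y_D=p(t)-p(t-\mu j),\qquad\mathcal Y_D\cap\langle\epsilon_x:x\in E\rangle=\langle\epsilon_x:x\in E_D\rangle.$$

*Proof.* Take a point $P_x$ for each $x\in E$. For each $d$, take $p(\mu)-1-|E_d|\ge1$ further points that are private to $d$. The coordinates of all these points are distinct indeterminates.

A nonzero polynomial does not vanish at a point whose coordinates are absent from its coefficients. Induction therefore gives the following fact.

$(\ast)$ If a space of polynomials has a basis not involving the coordinates of $m$ of the points, then requiring vanishing at those points lowers its dimension by $m$, or to zero.

By $(\ast)$, there is a nonzero $f_d\in\mathcal P_\mu$, unique up to scaling, that vanishes at the $P_x$ with $x\in E_d$ and at the private points of $d$. We choose its coefficients to involve only these $p(\mu)-1$ points.

Again by $(\ast)$, a nonzero polynomial of degree $i$ vanishes at no more than $p(i)-1$ of the points. Hence $f_d$ has degree exactly $\mu$. It is irreducible, since factors of positive degrees $i+i'=\mu$ would together vanish at no more than

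$$p(i)+p(i')-2=p(\mu)-1-ii'$$

points. For $d'\ne d$, the polynomial $f_{d'}$ does not vanish at a private point of $d$. The $f_d$ are therefore pairwise coprime.

Let $\mathcal U$ be the dual of $\mathcal P_t$, let $\epsilon_x$ be evaluation at $P_x$, and let $\mathcal Y_d$ be the annihilator of $f_d\mathcal P_{t-\mu}$. Then $\mathcal Y_D$ is the annihilator of

$$\mathcal I_D=\Big(\prod_{d\in D}f_d\Big)\mathcal P_{t-\mu j}.$$

This gives its dimension and shows that it contains $\epsilon_x$ for $x\in E_D$. Since $\dim\mathcal I_D\ge|E|$, fact $(\ast)$ shows that the $\epsilon_x$ with $x\notin E_D$ are independent on $\mathcal I_D$. This proves the intersection formula. Taking $D=\emptyset$ proves that all the $\epsilon_x$ are independent. $\blacksquare$

**Parameters.** The case $M_2=N$ is trivial, so let $v^3\le M_2<N$. Set

$$L=\lceil N/M_2\rceil,\qquad\ell=L-1,\qquad w=v\ell^2,$$

$$\mu=\lceil\sqrt{2w}\,\rceil,\qquad q=\lceil\sqrt{2M_2/v}\,\rceil,\qquad t=2\mu q.$$

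Then $L\ge2$, $\mu\ge3$, $2w\le\mu^2\le4w$ and $q\ge v$. Since $N\le LM_2\le2\ell M_2$, we also have $wq^2\ge\ell N$.

For $0\le j\le q$, put $y_j=p(t)-p(t-\mu j)$. This is the sum of the $\mu j$ integers from $t+1$ down to $t-\mu j+2$. Consequently,

$$y_j\ge2wqj,\qquad y_1\le\mu t\le8wq.\tag{3}$$

Moreover,

$$p(\mu)-1>w,\qquad p(t-\mu q)\ge wq^2\ge vqw.\tag{4}$$

**The set function.** For $G\subseteq\mathcal G$, let

$$S=\{n:W_n\in G\},\qquad A=\{k:Z_k\in G\},\qquad D=\{d:Y_d\in G\}.$$

Put $a=|A|$, $j=|D|$, $D_k=\{d_k:d\in D\}$ and $r=N-|S\cup D_A|$. Let $\kappa_0=(N-L|S|)^+$ if $a=0$, and $\kappa_0=0$ otherwise. Define $h=N-\kappa/L$, where

$$
\kappa(G)=\begin{cases}
\kappa_0&\text{if }\Lambda\in G,\ \text{or }j\ge q,\ \text{or }a\ge L,\\[2pt]
\max\Big\{\kappa_0,\ (L-a)r+\ell\sum_{k\in A}|D_k|-y_j\Big\}&\text{otherwise}.
\end{cases}\tag{5}
$$

Substitution gives $h(W_S)=|S|$, $h(\mathcal G)=N$ and

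$$h(\Lambda)=\frac{\ell N}L,\qquad h(Z_k)=\frac NL,\qquad h(X_d)=0,\qquad h(Y_d)\le\frac{y_1}L.\tag{6}$$

Adding $Y_d$ to a set containing $\Lambda$ does not change $\kappa$. Adding $W_{d_k}$ to $\{Y_d,Z_k\}$ changes neither $r$ nor $\kappa_0$. Thus $h$ satisfies (1) with the sizes in (6).

**Lemma 2.** *For any $G_1,\dots,G_v\subseteq\mathcal G$, there are subspaces $V_1,\dots,V_v$ of a vector space over a finite field such that*

$$\dim\sum_{i\in I}V_i=L\,h\Big(\bigcup_{i\in I}G_i\Big)\qquad\text{for all }I\subseteq[v].$$

*Proof.* We work in a space $V$ of dimension $LN$ over a rational function field, and specialize at the end.

*Step 1: Reduction to few users and messages.* Delete the symbols $X_d$, which do not affect $h$. If $G_i$ contains at least $L$ user caches, every union containing it has $\kappa=0$. We put $V_i=V$ and set this $G_i$ aside.

If a remaining $G_i$ contains at least $q$ messages $Y_d$, replace them by $\Lambda$. Every union containing $G_i$ has $\kappa=\kappa_0$ both before and after this change.

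Let $J$ and $\mathcal D$ index the user caches and the messages in the remaining sets. Then $|J|\le v\ell$ and $|\mathcal D|\le vq$. We will assign subspaces, denoted by the same letters, to all $W_n$, to $\Lambda$, to $Z_k$ for $k\in J$, and to $Y_d$ for $d\in\mathcal D$. It suffices that every set $G$ of these symbols spans a subspace of codimension $\kappa(G)$.

*Step 2: Placement.* Let $V$ have a basis $u_{n,i}$, $n\in[N]$, $i\in[L]$, and put $W_n=\langle u_{n,1},\dots,u_{n,L}\rangle$. Choose vectors $z_{k,n}\in W_n$, and a linear map $\eta$ from $V$ to an $N$-dimensional space, whose coordinates are all distinct indeterminates. Put

$$Z_k=\langle z_{k,n}:n\in[N]\rangle,\qquad\Lambda=\ker\eta.$$

The map $\eta$ has the largest possible rank on each $W_S$ and each $Z_k$. Hence $\dim\Lambda=\ell N$, $V=\Lambda\oplus Z_k$, and

$$\operatorname{codim}(\Lambda+W_S+Z_A)=\kappa_0.\tag{7}$$

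Counting within each file gives

$$\operatorname{codim}(W_S+Z_A)=(L-a)^+(N-|S|).\tag{8}$$

For $i\in[\ell]$, let $\alpha_{k,n,i}$ be the projection of $u_{n,i}$ onto $\Lambda$ along $Z_k$. The vectors $u_{n,1},\dots,u_{n,\ell},z_{k,n}$ span $W_n$, so

$$Z_k+\langle\alpha_{k,n,i}:i\in[\ell]\rangle=Z_k+W_n.\tag{9}$$

*Step 3: Messages.* Let $E_d=\{(k,d_k,i):k\in J,\ i\in[\ell]\}$ and $E=E_{\mathcal D}$. Then $|E_d|\le w$ and $|E|\le vqw$, so Lemma 1 applies by (4).

Extend the vectors $\epsilon_x$ to a basis of $\mathcal U$. Define a linear map $\Phi:\mathcal U\to\Lambda$ by $\Phi(\epsilon_x)=\alpha_x$, sending the other basis vectors to vectors whose coordinates in a basis of $\Lambda$ are new indeterminates. Put $Y_d=\Phi(\mathcal Y_d)$.

Suppose $|D|=j\le q$, and let

$$\gamma=y_j-|E_D|,\qquad B=W_S+Z_A+\langle\alpha_x:x\in E_D\rangle.$$

By (3), $\gamma\ge(2q-1)wj$. By Lemma 1, $\mathcal Y_D$ has a basis consisting of the $\epsilon_x$ with $x\in E_D$ and $\gamma$ vectors that are independent modulo $\langle\epsilon_x:x\in E\rangle$.

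By specializing the new indeterminates, we can send these $\gamma$ vectors to any prescribed vectors of $\Lambda$. Their unspecialized images therefore enlarge $B$ as much as any $\gamma$ vectors of $\Lambda$ can. With (7), this gives

$$\operatorname{codim}(W_S+Z_A+Y_D)=\max\{\kappa_0,\ \operatorname{codim}B-\gamma\}.\tag{10}$$

For $j=q$ we have $\gamma\ge wq^2\ge\dim\Lambda$, so any $q$ messages span $\Lambda$. Equations (7) and (8) now give the first case of (5).

*Step 4: The second case of (5).* Let $\Lambda\notin G$, $j<q$ and $a<L$. By (9), $B$ is spanned by the space $B_0=W_{S\cup D_A}+Z_A$ and the vectors

$$\alpha_{l,n,i},\qquad l\in J\setminus A,\quad n\in D_l,\quad i\in[\ell].\tag{11}$$

By (8), $B_0$ has codimension $(L-a)r$. Let $\nu$ be the number of vectors listed in (11). Since $|E_D|=\nu+\ell\sum_{k\in A}|D_k|$, formula (5) reads

$$\kappa(G)=\max\{\kappa_0,\ (L-a)r-\nu-\gamma\}.$$

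If $(L-a)r\le\gamma$, both this expression and (10) equal $\kappa_0$. It remains to show that, if $(L-a)r>\gamma$, the vectors (11) are independent modulo $B_0$.

Put $b=L-\max\{a,1\}$ and $\mathcal T=[N]\setminus(S\cup D_J)$. Then $(L-a)/2\le b\le\ell$ and $|\mathcal T|\ge r-v\ell j$. Since $\gamma\ge5wj$,

$$b|\mathcal T|\ge\tfrac52wj-wj\ge wj\ge\nu,\qquad|\mathcal T|\ge wj/\ell\ge\ell j.$$

List the pairs $(m,c)\in\mathcal T\times[b]$, first those with $c=1$, then those with $c=2$, and so on, using the same order of $\mathcal T$ each time. Give the users $l\in J\setminus A$ disjoint runs $\Sigma_l$ of $\ell|D_l|$ consecutive pairs. The two bounds above show that there are enough pairs, and that the pairs within a run have distinct first entries.

Make the following substitution, where $\mathbf e_m$ is the $m$th unit vector.

- For each $n$, set the vectors $z_{k,n}$, $k\in A$, equal to the last $a$ basis vectors of $W_n$.
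- For $l\in J\setminus A$, set $z_{l,m}=u_{m,c}$ if $(m,c)\in\Sigma_l$. Set $z_{l,m}=u_{m,L}$ for all other $m$.
- Set $\eta(u_{m,c})=\mathbf e_m$ if $m\in\mathcal T$ or $c=L$. Leave the other entries of $\eta$ as indeterminates.

The only denominator in $\alpha_{l,n,i}$ is the determinant of $(\eta(z_{l,m}))_{m\in[N]}$. This matrix becomes the identity. The substitution is therefore allowed, and it gives

$$\alpha_{l,n,i}=u_{n,i}-\sum_{m=1}^N\eta(u_{n,i})_m\,z_{l,m}.$$

The space $B_0$ has a basis consisting of the $u_{n,i}$ with $n\in S\cup D_A$, and the $z_{k,n}$ with $k\in A$ and $n\notin S\cup D_A$. These become distinct basis vectors of $V$, none indexed by $\mathcal T\times[b]$.

Consider a vector in (11), and note that its index $n$ is not in $\mathcal T$. On the coordinates $\mathcal T\times[b]$, it has entry $-\eta(u_{n,i})_m$ at each $(m,c)\in\Sigma_l$ and zero elsewhere. On the runs $\Sigma_l$, the vectors (11) thus form a block diagonal matrix. Each block is square and consists, up to sign, of distinct indeterminates, so it is nonsingular.

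The basis of $B_0$ and the vectors (11) are therefore jointly independent after the substitution, and hence also before it. This proves (5) in all cases. Specializing to a large finite field completes the proof. $\blacksquare$

*Proof of Theorem 2.* Restrict a uniformly random linear functional to each subspace $V_i$ of Lemma 2. The joint entropies of these restrictions are proportional to $\dim\sum_{i\in I}V_i$. Hence $h$ is $v$-valid.

Let $h_0$ be the normalized entropy function of the code in which the users store everything and the mirror stores and sends nothing. Put $\theta=LM_1/(\ell N)$, which is at most $1$ because $M_2\ge N/L$. The function $\theta h+(1-\theta)h_0$ is $v$-valid. By (6), it satisfies (1) with memories $M_1,M_2$, with $R_1=0$, and with $R_2=\theta y_1/L$.

Finally, $\ell<N/M_2$. Since $\sqrt{M_2/v}\ge3$, we also have $q\le\frac74\sqrt{M_2/v}$. By (3),

$$R_2^{(v)}\le\frac{M_1y_1}{\ell N}\le\frac{8M_1v\ell q}N\le\frac{8M_1vq}{M_2}\le14M_1\sqrt{\frac v{M_2}}.\qquad\blacksquare$$

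### C. Proof of Theorem 3

We use an inequality in $3s+3$ variables, obtained by the copy method of [11].

**Lemma 3.** *Let $U,U',C$ and $Z_k,Q_k,T_k$, $k\in[s]$, be finitely valued random variables, and put $\Omega=(U,U',C,T_1,\dots,T_s)$. Then*

$$
\begin{aligned}
\sum_kH(Q_k\mid Z_k,T_k,C)\le{}&I(U;U'\mid C)+s\sum_kI(Z_k;\Omega)\\
&+\sum_k\big[H(Q_k\mid Z_k,U)+H(Q_k\mid Z_k,U')\big]+\sum_{l<k}H(Q_l\mid Z_l,T_k).
\end{aligned}
$$

*For $s=1$, this follows from Shannon's inequalities.*

*Proof.* Each term involves only $\Omega$ and at most one pair $(Z_k,Q_k)$. We may therefore make these pairs conditionally independent given $\Omega$ without changing any term. No change is needed when $s=1$.

Put $Z=Z_{[s]}$, $Q=Q_{[s]}$ and $\iota=\sum_kI(Z_k;\Omega)$. Let $Z_{-k}$ be $Z$ without $Z_k$. Conditional independence gives $I(Z;\Omega)\le\iota$ and

$$I(Q_k;Z_{-k}\mid Z_k,T_k,C)\le I(Q_k,Z_k,\Omega;Z_{-k})=I(\Omega;Z_{-k})\le\iota-I(Z_k;\Omega).$$

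Also,

$$H(Q_k\mid Z,T_k,C)\le H(Q_k\mid Q_{[k-1]},Z,C)+\sum_{l=1}^{k-1}H(Q_l\mid Z_l,T_k).$$

Adding these two bounds and summing over $k$ gives

$$\sum_kH(Q_k\mid Z_k,T_k,C)\le H(Q\mid Z,C)+(s-1)\iota+\sum_{l<k}H(Q_l\mid Z_l,T_k).$$

By Shannon's inequalities,

$$H(Q\mid Z,C)\le I(U;U'\mid Z,C)+H(Q\mid U,Z,C)+H(Q\mid U',Z,C).$$

The first term on the right is at most $I(U;U'\mid C)+I(Z;\Omega)\le I(U;U'\mid C)+\iota$. Subadditivity bounds the other two terms as required. $\blacksquare$

*Proof of Theorem 3.* Let $h$ be $v$-valid and satisfy (1) with $R_1=0$ and $M_1+M_2=N$. Put

$$s_0=\max\{1,\lfloor v/3\rfloor-1\},\quad s=\min\{s_0,K,N\},\quad m=\min\{K,N,\sqrt{s_0N}\},\quad\beta=\lfloor m/s\rfloor.$$

Then $s_0\ge v/8$, $s\le m$, $m/2\le s\beta\le K$ and $s\beta^2\le m^2/s\le N$. Either $s=1$ or $3s+3\le v$, so $h$ satisfies Lemma 3.

By (1), $h(Y_d\mid\Lambda)=0$ and $h(\Lambda,Z_k)=N$. Hence $I(Z_k;\Lambda)=0$, and $Z_k$ has zero mutual information with every tuple of messages.

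Split the first $s\beta$ users into consecutive blocks $J_1,\dots,J_\beta$ of size $s$. Let $d$ be uniform. For $J\subseteq[K]$, let $d[J]$ be the demand that agrees with $d$ on $J$ and equals $1$ elsewhere. Apply Lemma 3 to the users $k\in J_i$, with

$$U=Y_d,\quad U'=Y_{d[J_i]},\quad C=C_i:=(Y_{d[J_1]},\dots,Y_{d[J_{i-1}]}),\quad Q_k=W_{d_k},\quad T_k=Y_{d[\{1,\dots,k-1\}]}.$$

All terms on the right of the lemma vanish except the first.

The tuple $(T_k,C_i)$ has at most $i$ messages and does not depend on $d_k$. Averaging over $d_k$ and using subadditivity gives

$$\mathbb E\,h(W_{d_k}\mid Z_k,T_k,C_i)\ge\frac{N-M_2-iR_2}N.\tag{12}$$

The chain rule now yields

$$R_2\ge\mathbb E\,h(Y_d)\ge\sum_{i=1}^\beta\mathbb E\,I(Y_d;Y_{d[J_i]}\mid C_i)\ge\frac sN\sum_{i=1}^\beta(M_1-iR_2).$$

Therefore

$$R_2\ge\frac{s\beta M_1}{N+s\beta(\beta+1)/2}\ge\frac{mM_1}{4N}\ge\frac{M_1}{12N}\min\{K,N,\sqrt{vN}\}.\qquad\blacksquare$$

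### D. Proof of Corollary 2

Let $h$ be the limiting entropy function of an achievable tuple. The variables $\Lambda$ and $Z_k$, together with $N$ server messages, determine all files. Hence

$$I(Z_k;\Lambda)\le M_1+M_2-N+NR_1.$$

Apply Lemma 3 with $s=N$, $U=U'=Y_d$, $C$ empty, and $Q_k,T_k$ as in the preceding proof. The tuple $\Omega$ is determined by $\Lambda$ and at most $N+1$ server messages, so

$$I(Z_k;\Omega)\le M_1+M_2-N+3NR_1.$$

Inequality (12) holds with $i=1$ for any $R_1$ and any memories. We obtain

$$2R_2\ge N-M_2-N^2(M_1+M_2-N+3NR_1)\ge\frac{N-M_2}2.$$

For the second claim, take the function constructed for Theorem 2 at mirror memory $N-M_2$. It still satisfies (1) when $M_1$ and $R_1$ are increased. $\blacksquare$

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[2] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," arXiv:1702.04563.

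[3] C. Tian, "Symmetry, outer bounds, and code constructions: A computer-aided investigation on the fundamental limits of caching," arXiv:1611.00024.

[4] N. Karamchandani, U. Niesen, M. A. Maddah-Ali, and S. N. Diggavi, "Hierarchical coded caching," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, 2016.

[5] R. Pandey, C. Rajput, and B. S. Rajan, "Coded caching for hierarchical two-layer networks with coded placement," arXiv:2312.15024.

[6] Z. Zhang and R. W. Yeung, "A non-Shannon-type conditional inequality of information quantities," *IEEE Trans. Inf. Theory*, vol. 43, no. 6, 1997.

[7] Liu, Zhang, and Xie, paper on the tension between the two layers of a coded caching network, 2021. Cited as described in [5, Sec. V].

[8] Y. Kong, Y. Wu, and M. Cheng, "Centralized hierarchical coded caching scheme over two-layer networks," arXiv:2205.00233.

[9] Z. Chen, P. Fan, and K. B. Letaief, "Fundamental limits of caching: Improved bounds for users with small buffers," *IET Commun.*, 2016.

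[10] R. Pandey, C. Rajput, and B. S. Rajan, "Hierarchical coded caching in high memory regime with coded placement," arXiv:2501.11502.

[11] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, vol. 44, no. 4, 1998.

[12] R. Dougherty, C. Freiling, and K. Zeger, "Networks, matroids, and non-Shannon information inequalities," *IEEE Trans. Inf. Theory*, vol. 53, no. 6, 2007.

[13] H. Sun and S. A. Jafar, "Index coding capacity: How far can one go with only Shannon inequalities?" arXiv:1303.7000.

[14] T. Chan and A. Grant, "Dualities between entropy functions and network codes," arXiv:0708.4328.

[15] F. Matúš, "Infinitely many information inequalities," in *Proc. IEEE ISIT*, 2007.

[16] S. Martín, C. Padró, and A. Yang, "Secret sharing, rank inequalities, and information inequalities," Cryptology ePrint Archive, Report 2013/082.

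[17] A. Beimel and I. Orlov, "Secret sharing and non-Shannon information inequalities," in *Proc. TCC*, 2009.

[18] D. Cao and Y. Xu, "Characterizing linear memory-rate tradeoff of coded caching: The $(N,K)=(3,3)$ case," arXiv:2005.05548.

[19] S. Yekhanin, "Locally decodable codes," *Found. Trends Theor. Comput. Sci.*, vol. 6, no. 3, 2012.
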